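# How Few Is Enough: A Critical Number of Modules and a Logarithmic Wiring-Firing Law in Inhibition-Dominated Field Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Modular neural networks can stay active without input at low wiring and firing cost. We ask how many modules this takes, and how the two costs are related, in the conductance-based field equations of Liang, Wang and Zhou. We assume that fast excitation is outweighed by slower inhibition, and that both neuron types share a rate function vanishing at and below rest. For any wiring, self-sustained activity then requires more than $N^*$ modules, where $N^*$ is an explicit constant of the synapses. The bound is sharp over all such rate functions: with the published synapses, five modules never suffice and six can. At rewiring probability $P_r$, every long-run firing rate is at most a constant divided by $\ln[1/(1-P_r)]$. For a slow membrane, a sufficiently steep generic rate function and enough modules, this order is attained as $P_r\to1$ on an open set of initial states, and we find the constant. These states respond to weak stimuli by a Weber-Fechner law, with a dynamic range inversely proportional to the firing rate.

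**Key words:** modular network, self-sustained activity, cost-efficiency, mean-field theory, dynamic range

# Introduction

A neural circuit pays for its connections and for its spikes. It must also avoid economizing so much that its activity stops.

Liang, Wang and Zhou [1] found in simulations that both costs can fall together. They rewired a sparse excitation-inhibition (E-I) network into 100 dense modules. The wiring became shorter, the firing rate dropped and the response to weak stimuli grew. The network stayed active, although an isolated dense module tended to fall silent. Self-sustained activity in modular spiking networks had also been observed in [2].

The theory in [1] reduces each module to field equations with a logistic firing rate. This function is positive at the resting potential. For the widths of 6-8 mV used there, a module with all its synapses cut would fire at 46-94 Hz. The equations are therefore active with any wiring, and they cannot show whether modules keep each other alive. Here we require the firing rate to vanish at rest and ask two questions. *How few modules can sustain activity? And how does their firing cost depend on the long-range wiring that remains?*

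Several earlier results bear on these questions. Rectified rate functions are standard in avalanche models [3]. In a single E-I population they can produce an excitable phase, in which a perturbation is amplified and then extinguished [4,5]. Smale showed that two cells which are dead in isolation can oscillate when coupled [6]. In excitable media, activity circulates when the travel time around a loop exceeds the refractory period [7,8]. This criterion does not decide our problem, because both times are produced by the dynamics and either can be arbitrarily long. Logarithmic passage times near saddles [9] and Weber-Fechner responses of excitable lattices [10] are also known.

We obtain the exact minimal number of modules over all wirings and all rate functions of this kind. We then prove a logarithmic bound on firing for every solution of the rewired network, and find conditions under which its order is attained. To our knowledge, neither the minimal number nor this law has been established before. All results concern the field equations, and they are proved in the Method section.

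# Results

**Field equations with a silent resting state**

We use Eq. (5) of [1] without external input. The E and I neurons of that model have the same parameters and input statistics, so we give them one mean voltage and one rate function. For module $k=1,\dots,N$, let $v_k$ be the voltage measured from rest. Write its E and I conductances as $c_Ex_k$ and $c_Iy_k$, where $c_E=g_eN_E$ and $c_I=g_iN_I$. Then

$$\dot v_k=-G_kv_k+J_k,\qquad \dot x_k=-ax_k+u_k,\qquad \dot y_k=-by_k+u_k, \tag{1}$$

$$G_k=\mu+c_Ex_k+c_Iy_k,\qquad J_k=Ax_k-By_k,\qquad u_k=\sum_lW_{kl}\,q(v_l).$$

Here $\mu,a,b$ are the inverse membrane, excitatory and inhibitory time constants. The current coefficients are $A=c_E(V_E^{rev}-V_{rest})$ and $B=c_I(V_{rest}-V_I^{rev})$. Conductances are nonnegative and voltages lie between the reversal potentials.

The wiring $W$ is any nonnegative matrix. The *rewired network* of [1] has

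$$W_{kl}=P_r\delta_{kl}+\epsilon,\qquad \epsilon=(1-P_r)/N. \tag{2}$$

Its wiring cost exceeds the fully modular value by an amount proportional to $1-P_r$. The density of a fully rewired module is absorbed into $q$, and we count rates and spikes in units of $q$.

We make two assumptions throughout.

- Excitation is faster and initially stronger, but inhibition is larger in total: $a>b$, $A>B$ and $A/a<B/b$.
- The rate function $q$ is nonnegative, bounded and Lipschitz, with $q(v)=0$ for $v\le0$.

The first holds in [1], where $\mu=0.05$, $a=0.2$, $b=0.1$, $A=600$ and $B=500$ in units of ms and mV. The second replaces the logistic function. Under these assumptions all solutions are bounded.

We call a solution *self-sustained* if $\int_0^\infty u_k\,dt=\infty$ for every $k$. When all $W_{kl}$ are positive, this simply means that the network emits infinitely many spikes. Such activity cannot be stationary, because a constant input gives $J\le0$.

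**A critical number of modules**

Define

$$N^*=\frac{B}{A-B}\left(\frac ab-1\right),\qquad z=b\,(N^*-1). \tag{3}$$

The dominance of inhibition is equivalent to $N^*>1$.

**Theorem 1.**

*(a) For any wiring and rate function, a self-sustained solution can exist only if $N>N^*$. Along it, each module is above rest for at most a fraction $1/N^*$ of the time in the long run.*

*(b) For every integer $N>N^*$, there are a nondecreasing rate function and a $P_r\in(0,1)$ for which the rewired network has a periodic self-sustained solution.*

The synapses of [1] give $N^*=5$. The minimal number of modules is therefore exactly six, and each module is silent at least 80% of the time. An isolated module cannot sustain activity. Neither can the random network, regarded as one homogeneous population.

The reason is that excitation stays ahead of the slower inhibition only while the input keeps growing. We construct a measure of accumulated inhibition that grows at exponential rate at least $z$ while a module is firing or is receiving a net excitatory current. At other times it decays at rate at most $b$. A module can thus carry the activity for at most a fraction $b/(z+b)=1/N^*$ of the time, while some module must carry it at every instant.

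**Less wiring forces less firing**

Let $r_k$ be the upper limit of $T^{-1}\int_0^Tq(v_k)\,dt$ as $T\to\infty$.

**Theorem 2.** *For every solution of the rewired network with $0<P_r<1$, and every module,*

$$r_k\le\frac{C}{\ln[1/(1-P_r)]}. \tag{4}$$

*The constant depends on $q$ and on the neuronal and synaptic parameters, but not on $N$, $P_r$ or the initial state.*

In [1], the homogeneous steady state is independent of $P_r$ unless the rate function is refitted during rewiring. In Eq. (4) the rate function is fixed. Firing falls because a module must wait, after a burst, until its own inhibition has decayed to the level of the weak input from other modules.

**Exact firing cost and dynamic range of a burst relay**

We now add the following hypotheses.

**(H)** The membrane is slower than inhibition, $\mu<b$. The function $q$ is $C^2$ on $[0,\infty)$, with slope $\gamma=q'(0^+)$ large enough that

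$$(s+\mu)(s+a)(s+b)=\gamma(A-B)(s-z) \tag{5}$$

has two distinct positive roots $\lambda'<\lambda$. The ratio $\lambda/\mu$ is not an integer.

An isolated module then has a *standard burst*. It leaves rest like $e^{\lambda t}$, emits a finite number $S>0$ of spikes, and returns to rest.

To measure sensitivity, we raise the voltage of one module by $\zeta$ at time $t$. We count a response if the module is then above rest and emits at least $S/2$ spikes before returning to rest. Let $R(\zeta)$ be the long-run fraction of times $t$ that give a response.

**Theorem 3.** *Assume (H), put $n=\lceil\lambda/\mu\rceil+1$, and fix $N\ge n$. Let $L=\ln(1/\epsilon)$. For every $P_r<1$ sufficiently close to 1, the rewired network has a nonempty open set of initial states with self-sustained solutions. As $P_r\to1$, uniformly on this set, every module satisfies*

$$r_k=(1+o(1))\,\frac{\lambda S}{nL}, \tag{6}$$

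*and, for each fixed $\xi>0$,*

$$R(\epsilon^\xi)=1-\frac{\lambda}{n\mu}\min(\xi,\xi_0)+o(1),\qquad \xi_0=\frac{n\mu}{\lambda+\mu}. \tag{7}$$

*Both formulas hold for upper and lower long-run averages.*

In these solutions, $n$ groups of modules burst in turn. Each group seeds the next at an amplitude of about $\epsilon$, and the seed takes a time $L/\lambda$ to grow. Recovery takes a time $L/\mu$, which fixes the number of groups. The wiring is symmetric, so the firing order is set by the initial state.

Since $L\sim\ln[1/(1-P_r)]$, Eq. (6) shows that the order of Eq. (4) cannot be improved. Eq. (7) is a Weber-Fechner law: the response is linear in the logarithm of the stimulus. The 10% and 90% points of the limiting curve give a dynamic range $\Delta=\ln(\zeta_{0.9}/\zeta_{0.1})=0.8\,\xi_0L$. Hence

$$r_k\,\Delta\longrightarrow0.8\,S\,\frac{\lambda\mu}{\lambda+\mu}. \tag{8}$$

Removing long-range links therefore lowers the firing rate and widens the dynamic range by asymptotically the same factor.

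With the parameters of [1] and $\gamma=0.02$, we find $\lambda\approx0.853$ and $n=19$. At module density 0.17, this slope is about 118 Hz/mV. The logistic function of width 7 mV, lowered by its resting value and cut off at zero, has a slope of only 17 Hz/mV and does not satisfy (H). It does satisfy (H), with $n=11$, if the inhibitory weight is 4 instead of 5.

# Conclusion and Discussion

When the resting state is silent and inhibition dominates, the field equations of [1] can sustain activity only through modules that take turns. The least possible number of modules is determined by the synapses alone. Under (H), shorter wiring, lower firing and a wider dynamic range occur together, as in the simulations of [1], with no parameter refitted along the way.

The results have limits. The waves of Theorem 1(b) use a very steep and very high rate function, and we do not claim that they are stable. We have not shown that $n$ is the least number of modules giving an open set of self-sustained states. Theorem 3 starts from staggered initial states. It does not assert that a noisy launch reaches them, or that the relay survives a stimulus. Its bursts have asymptotically equal sizes, so it does not explain power-law avalanches.

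The random spiking network of [1] does sustain its activity. Theorem 1 shows that a homogeneous population in Eq. (1) cannot reproduce this with any rate function satisfying our assumptions. A field theory covering both that state and silence needs more information, such as the spread of voltages across neurons. It would be interesting to know how much of the logarithmic law survives in such a theory.

# Method

We drop the module index where possible and write $v_\pm=\max(\pm v,0)$. The letters $c,C$ denote positive constants independent of $\epsilon$, and $\asymp$ means equality up to such constants. A module of the rewired network receives

$$u=Pq(v)+w,\qquad P=1-(N-1)\epsilon,\qquad w=\epsilon\sum_{l\ne k}q(v_l).$$

**Accumulated inhibition and proof of Theorem 1(a)**

Put

$$Y=\frac{A-B}{a-b}(y-x),\qquad \Psi=Y-v_+ .$$

Direct differentiation gives

$$\dot Y=zY+J=-bY+(A-B)x,\qquad \dot J=-bJ-(a-b)Ax+(A-B)u. \tag{9}$$

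Call a module *live* if $v>0$ or $J>0$. Where $v>0$, we have $\dot\Psi=zY+Gv=z\Psi+(z+G)v$. Almost everywhere on $\{v\le0\}$, we have $\dot\Psi=z\Psi+J\ge-b\Psi$. Thus, once $\Psi$ is positive it stays positive, and

$$\frac{d}{dt}\ln\Psi\ \ge\ -b+(z+b)\mathbf 1_{\rm live}+\mu\frac{v_+}{\Psi}. \tag{10}$$

If $\int u=\infty$, then $\Psi$ does become positive. Indeed $\int x=\infty$, so Eq. (9) shows that $Y$ is eventually positive and that $\int Y=\infty$. If $\Psi\le0$ at all later times, then $v\ge Y>0$ and $\dot\Psi\ge zY$, which contradicts boundedness.

Now take a self-sustained solution. Integrating Eq. (10), with $\Psi$ bounded above, shows that the upper density of live times is at most $b/(z+b)=1/N^*$.

At every time some module is live. Otherwise, continue from that time with all inputs zero. Since $a>b$, every $J$ and then every $v$ stays nonpositive. By uniqueness this is the true solution, and it never fires again.

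We sum Eq. (10) over modules, as in the method of average Lyapunov functions [11]:

$$\frac{d}{dt}\sum_k\ln\Psi_k\ \ge\ b\,(N^*-N)+\mu\sum_k\frac{(v_k)_+}{\Psi_k}.$$

The last term has infinite integral, because $q(v)\le Cv_+$ and the $\Psi_k$ are bounded. If $N\le N^*$, then $\sum_k\ln\Psi_k\to\infty$, which is impossible. ∎

**Proof of Theorem 2**

Put $\omega=1-P_r$, so that $w\le\omega\sup q$. As $q$ is bounded, we may assume that $\omega$ is small. We may also assume that the module emits infinitely many spikes, so that $\int u=\infty$. Since $u\le\sup q$, after a transient we have $0<\Psi\le C$, with $C$ independent of the solution and of $N$.

Call a maximal interval of live times an *episode*. By Eq. (10), each episode is finite, and $\dot\Psi\ge\mu v_+\ge c\,q(v)$ during it. So an episode contains at most $C$ spikes. Call it *large* if $y\ge\sqrt\omega$ at its end, and *small* otherwise.

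From the end of an episode, continue the module with $u=w$. At $J=0$, Eq. (9) gives

$$\dot J=-(a-b)By+(A-B)w,$$

which is negative while $y>C\omega$. During that time $J\le0$ and $v\le0$, so the continuation is the true solution. Since $\dot y\ge-by$, a large episode is followed by a pause of at least $\ln(1/\omega)/(2b)-C$. Large episodes therefore contribute at most $C/\ln(1/\omega)$ to $r_k$.

During a small episode, $\Psi$ increases to a final value of at most $C\sqrt\omega$. Hence $q(v)\le C\sqrt\omega\,v_+/\Psi$ there. By Eq. (10), the long-run average of $v_+/\Psi$ is at most $b/\mu$. Small episodes therefore contribute at most $C\sqrt\omega$. ∎

**Periodic waves and proof of Theorem 1(b)**

Fix $N>N^*$ and define $\kappa>0$ by $3\kappa=1-z/((N-1)b)$. For small $\epsilon$, put $L=\ln(1/\epsilon)$ and

$$\Gamma=\epsilon^{-2},\qquad\theta=\epsilon^2,\qquad q(v)=\Gamma\min(v_+/\theta,1).$$

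We look for a wave in which each module repeats its predecessor after a lag $\ell$.

With $J_\theta=J-\theta G$, we have $\dot v=-G(v-\theta)+J_\theta$. Below we always have $u\le\Gamma$ and $0\le x\le y\le C\Gamma$. Thus $\theta G$ and $\theta\dot G$ are bounded.

The current produced by a unit step of input is

$$\phi(t)=\frac Aa(1-e^{-at})-\frac Bb(1-e^{-bt}).$$

It has $\phi'(0)>0$ and a unique positive zero $t_*$, at which $\phi'(t_*)<0$. Let $t_1=t_*/2$, and fix $t_2$ slightly larger than $t_*$.

*Trial data.* These consist of three objects:

- a lag $\ell\in[\ell_-,\ell_+]$, where $\ell_\pm=L/((N-1)b)\pm\sqrt L$;
- a pair $(x_0,y_0)$ with $0\le x_0\le y_0\le\epsilon^\kappa\Gamma$ and $J_\theta\ge0$;
- a profile $f\in L^2(-\ell_+,t_2)$, extended by zero, with $0\le f\le\Gamma$, with $f=\Gamma$ on $[0,t_1]$, and with $\int_{-\ell_+}^0f\le\epsilon^\kappa\Gamma$.

With the weak topology on $f$, the data form a nonempty compact convex set. For given data, solve one module from $(\theta,x_0,y_0)$ with

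$$w(t)=\epsilon\sum_{j=1}^{N-1}f(t-j\ell).$$

All the following estimates are uniform in the data.

*The burst.* While $v\ge\theta$, we have $u=\Gamma(1+o(1))$. Hence $J_\theta/\Gamma=\phi+o(1)$ and $\dot J_\theta/\Gamma=\phi'+o(1)$. Since $J_\theta(0)\ge0$, it follows that $v\ge\theta$ up to time $t_*-o(1)$.

From then until $t_2$, the functions $x/\Gamma$ and $y/\Gamma$ change little, and $u\le\Gamma$. So Eq. (9) gives $\dot J\le\Gamma\phi'(t_*)/2$, provided $t_2-t_*$ is small enough. Thus $J\le-c\Gamma$ on the second half of $[t_*,t_2]$. The voltage is bounded, and $\dot v\le J$ when $v\ge0$. Therefore $v(t_2)<0$.

*The silence.* As long as $v\le0$ after $t_2$, Eqs. (1) and (9) give

$$e^{bt}J\le-c\Gamma+A\,I(t),\qquad e^{bt}y\le C\Gamma+I(t),\qquad I(t)=\int_0^te^{bs}w(s)\,ds .$$

Put $t_3=(N-1)\ell$, so that $e^{bt_3}=\epsilon^{-1+o(1)}$. Then

$$I(t_3)\le C\epsilon\Gamma e^{bt_3}(e^{-b\ell}+\epsilon^\kappa)=o(\Gamma).$$

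Hence $v<0$ on $[t_2,t_3]$ and $Y(t_3)\le C\Gamma e^{-bt_3}$. If $\ell=\ell_-$, then $I(\infty)\le C\epsilon\Gamma e^{bt_3}=o(\Gamma)$, and $v$ stays negative forever.

*The return.* Let $t_4$ be the first time after $t_2$ at which $v=\theta$, capped at $N\ell+1$. On $[t_3,t_4]$ we have $\frac{d}{dt}(Y-v)=zY+Gv\le zY+C$. Since $v$ is bounded and $\Gamma e^{-bt_3}\ge1$,

$$Y(t)\le C\Gamma e^{-bt_3}e^{z(t-t_3)}\le\Gamma\epsilon^{3\kappa+o(1)}. \tag{11}$$

Because $\dot x\le\Gamma$, the value of $x$ was at least $x(t)/2$ during the preceding time $x(t)/(2\Gamma)\le C$. Eq. (9) then gives $x(t)^2\le C\Gamma Y(t)$. Thus $x,y\le\Gamma\epsilon^{3\kappa/2+o(1)}$ on $[t_3,t_4]$. Integrating the equation for $y$ yields

$$\int_{t_3}^{t_4}q(v)\,dt\le\epsilon^\kappa\Gamma. \tag{12}$$

If $\ell=\ell_-$, we have seen that $t_4=N\ell+1$. If $\ell=\ell_+$, then $\Gamma e^{-bt_3}=o(\epsilon\Gamma)$. But $u\ge\epsilon\Gamma$ on $[t_3,t_3+t_1]$, which forces $Y(t_3+t_1)\ge c\epsilon\Gamma$. In this case Eq. (11) implies $t_4<t_3+t_1<N\ell$.

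The solution depends continuously on the data, since weak convergence of bounded inputs gives locally uniform convergence of solutions. If $v(t_4)=\theta$, then $J_\theta\ge0$ and $\dot J_\theta=(A-B)\Gamma+o(\Gamma)>0$ at that time. The voltage therefore exceeds $\theta$ immediately afterwards. It follows that $t_4$ is continuous in the data.

*The fixed point.* Define new data as follows.

- The new lag is the allowed value nearest to $\ell+t_4-N\ell$.
- The new pair is the allowed pair nearest to $(x(t_4),y(t_4))$.
- The new profile is $q(v(s))$ for $0\le s\le t_2$, is $q(v(t_4+s))$ for $\max(t_3-t_4,-\ell_+)\le s<0$, and is zero elsewhere.

By the burst estimate and Eq. (12), this is a continuous map of the set of data into itself. The Schauder-Tychonoff theorem gives a fixed point.

The estimates at the endpoints exclude $\ell=\ell_\pm$, so $t_4=N\ell$. Then $v(t_4)=\theta$, and $(x(t_4),y(t_4))$ is itself allowed, so it equals $(x_0,y_0)$. The solution $X=(v,x,y)$ thus extends with period $N\ell$.

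The profile is supported in $[-\ell,t_2]$ and agrees there with $q(v)$. Hence $w(t)=\epsilon\sum_{j=1}^{N-1}q(v(t-j\ell))$ on $[0,N\ell]$. Therefore $X_k(t)=X(t-k\ell)$ is a periodic self-sustained solution of the rewired network. ∎

**Recovery, bursting and ignition of one module**

From now on $q$ and $N$ are fixed and (H) holds, so $0\le w\le C\epsilon$. We argue along arbitrary sequences $\epsilon\to0$ and initial states, passing to subsequences when needed. This gives the stated uniformity.

For $v<0$, define the *depth* $d=-v$ and the ratio $g=(x+y)/d$. Eq. (1) gives

$$\dot d/d=-\mu+O(g),\qquad \dot g\le-(b-\mu-Cg)\,g+2w/d. \tag{13}$$

Fix $g_0>0$ with $Cg_0\le(b-\mu)/2$. Call the module *quiet* if $v<0$ and $g<g_0$.

**Lemma 1 (recovery).** *There is $c_0>0$ with the following property. Suppose that a module is quiet at time 0, and that the supremum and the integral of $w(t)e^{\mu t}/d(0)$ on $[0,T]$ are at most $c_0$. Then it stays quiet on $[0,T]$, with $d(t)\asymp d(0)e^{-\mu t}$.*

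*Proof.* As long as $g\le g_0$ and $d\ge c_1d(0)e^{-\mu t}$, Eq. (13) gives $\int g\le C(1+c_0/c_1)$. For $c_0\le c_1$, this implies $|\ln(de^{\mu t}/d(0))|\le C'$, with $C'$ independent of $c_1$. Choose $c_1<e^{-C'}$. Then choose $c_0\le c_1$ so small that $\dot g<0$ at $g=g_0$. Neither inequality can then fail. ∎

For $X=(v,x,y)$ and $\mathbf p=(0,1,1)$, Eq. (1) reads

$$\dot X=MX+(w+\gamma v_-)\mathbf p+O\big((\epsilon+|X|)|X|\big),\qquad M=\begin{pmatrix}-\mu&A&-B\\ \gamma&-a&0\\ \gamma&0&-b\end{pmatrix}. \tag{14}$$

The eigenvalues of $M$ solve Eq. (5). They are $\lambda$, $\lambda'$ and a negative number. Write $X=h\mathbf e+Z$, where $\mathbf e=(1,\gamma/(\lambda+a),\gamma/(\lambda+b))$ is the eigenvector for $\lambda$ and $Z$ lies in the span of the other two. Let $\|Z\|$ be the Euclidean norm in those two eigencoordinates.

The coordinate $h$ is a positive multiple of

$$v+\frac{Ax}{\lambda+a}-\frac{By}{\lambda+b}.$$

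Indeed, this expression is a left eigenvector for $\lambda$. Its value on $\mathbf e$ is the derivative of $s+\mu-\gamma[A/(s+a)-B/(s+b)]$ at its largest zero, which is simple, so the value is positive. We deduce that $\beta=h(\mathbf p)>0$, that $h(1,0,0)>0$, and that

$$v=0\ \text{ and }\ h>0\quad\Longrightarrow\quad\dot v=J>0. \tag{15}$$

Fix $K$ so large that $\mathbf p$ and $(1,0,0)$ lie in the convex cone $\|Z\|<Kh$. Then fix a small $\rho>0$. Call the module *ignited* if $v>0$, $\|Z\|<Kh$ and $h<\rho$.

**Lemma 2 (bursting).** *An ignited module stays ignited until $h=\rho$, and meanwhile*

$$\dot h=\lambda h+\beta w+O((\epsilon+h)h)\ge\lambda h/2. \tag{16}$$

*Suppose also that its initial $h$ tends to zero with $\epsilon$. Then, at a fixed time $T_0$ after $h=\rho$, it is quiet with $d\asymp1$. By that time it has emitted $S+o(1)$ spikes, all but $o(1)$ of them before first returning to rest.*

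*Proof.* Eq. (16) follows from Eq. (14). On the boundary of the cone,

$$\frac{d}{dt}(\|Z\|-Kh)\le-(\lambda-\lambda')Kh+O((\epsilon+h)h)<0,$$

since the input term has a favourable sign by the choice of $K$. By Eq. (15), $v$ cannot reach zero. This proves the first claim.

Next take $\epsilon=0$, and extend $q$ from $[0,\infty)$ to a $C^2$ function. The eigenvalue $\lambda$ is simple and exceeds the others. By the strong unstable manifold theorem [12], the solutions that are $O(e^{\lambda t})$ as $t\to-\infty$ fill a curve tangent to $\mathbf e$. Its branch with $h>0$, continued under Eq. (1), is the standard burst.

On $\mathbf e$ we have $\lambda\Psi=zY+\mu v>0$, so Eq. (10) applies to this burst. Its voltage therefore reaches zero in finite time, at which point $J\le0$. It never fires again, so $S$ is finite. Afterwards $x+y=O(e^{-bt})$ and $d\asymp e^{-\mu t}$, because $\mu<b$. Thus it eventually becomes quiet.

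Finally, shift time so that the given module has $h(0)=\rho$. Its starting time tends to $-\infty$. By compactness and Eq. (16), every limit solves the isolated equations and is $O(e^{\lambda t})$ in the past. So the limit is the standard burst. By Eq. (16), at most $C\rho'$ spikes are emitted while $h\le\rho'$, for any $\rho'<\rho$. Hence the spike counts converge as well. ∎

**Lemma 3 (ignition).** *Suppose that a module is quiet at time 0 with depth $d_0\to0$, and that $w(s)/d_0\to ce^{\lambda s}$ locally uniformly on $s\ge0$, with $c>0$. Then after a bounded time it is ignited with $h\asymp d_0$. Until then $|X|=O(d_0)$.*

*Proof.* Along a subsequence, $X/d_0$ converges to a solution of

$$\dot X=MX+(ce^{\lambda s}+\gamma v_-)\mathbf p.$$

For this solution, $\frac{d}{ds}(he^{-\lambda s})\ge\beta c$, so $he^{-\lambda s}\to\infty$. If $v\le0$ at all late times, then the module is a stable linear filter of its input and $X=O(e^{\lambda s})$, a contradiction. By Eq. (15), $v$ is therefore eventually positive for good. Then $Z=O(e^{\lambda s})$, so $\|Z\|/h\to0$. At some finite time the limit has $v>0$ and lies inside the cone, and the claim follows. ∎

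**The relay and proof of Theorem 3**

Put $\alpha=\mu/\lambda$, so that $(n-2)\alpha<1<(n-1)\alpha$. Choose $0<3\delta<\eta<1/2$ with

$$(n-2+\eta+3n\delta)\alpha<1<(n-1-3n\delta)\alpha. \tag{17}$$

For a positive quantity $m$, write $[m]=\ln m/\ln\epsilon$. Call a state *staggered* if the modules form nonempty groups $0,\dots,n-1$ such that:

- each module of group 0 is ignited, with $|[h]-(1-\eta)|<\delta$;
- each module of group $j\ge1$ is quiet, with $|[d]-(j-1+\eta)\alpha|<3j\alpha\delta$.

These states contain a nonempty open set. We show that a staggered state at time 0 leads to another at a time $T'$, with every group label increased by one modulo $n$.

*Group 0.* Here $w/h\to0$, and Eq. (16) gives $\dot h/h=\lambda+O(\epsilon/h+h)$. The error has bounded integral. Thus module $l$ has $h_l(t)\asymp e^{\lambda(t-T_l)}$ until it reaches $\rho$ at time $T_l$, where $\lambda T_l/L=[h_l(0)]+o(1)$. Define

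$$T=\min_lT_l,\qquad T'=T+\eta L/\lambda,\qquad H(t)=e^{\lambda(t-T)}.$$

Then $|\lambda T'/L-1|\le\delta+o(1)$. Since $\eta\alpha<1$, Lemmas 2 and 1 show that these modules are quiet at $T'$, with $|[d]-\eta\alpha|\le2\alpha\delta+o(1)$. They qualify as the new group 1.

Their total rate $F$ satisfies $F\le CH$ on $[0,T']$. Before time $T$, each of them also satisfies

$$\frac{d}{dt}\frac{\|Z\|}{h}\le-(\lambda-\lambda')\frac{\|Z\|}{h}+O(\epsilon/h+h).$$

So $v/h\to1$ at times $t$ for which both $t$ and $T-t$ tend to infinity. At such times,

$$F(t)\asymp H(t),\qquad F(t+s)/F(t)\to e^{\lambda s}\ \text{ locally uniformly in }s. \tag{18}$$

*Groups $1\le j\le n-2$.* Free decay at rate $\mu$ until $T'$ would give

$$|[d]-(j+\eta)\alpha|\le(3j+1)\alpha\delta+o(1).$$

By Eq. (17), such a depth exceeds $\epsilon$ by a positive power of $1/\epsilon$. Lemma 1 therefore applies and confirms the estimate. These modules emit no spikes, and they qualify as group $j+1$.

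*Group $n-1$.* We work up to the first time at which the total rate of this group reaches $\sqrt\epsilon H$, and show that this does not happen by $T'$. Until then, each member receives

$$w=\epsilon F+O(\epsilon^{3/2}H)\le C\epsilon H.$$

Let $D(t)=d(0)e^{-\mu t}$ for such a module. By Eq. (17), the ratio $D/(\epsilon H)$ tends to infinity at time 0 and to zero at time $T$. Let $t_0$ be the time at which it equals a large fixed constant $\Lambda$. Both $t_0$ and $T-t_0$ tend to infinity.

For $t\le t_0$ we have $w/D\le(C/\Lambda)e^{(\lambda+\mu)(t-t_0)}$. By Lemma 1, the module is quiet at $t_0$ with $d\asymp\epsilon H(t_0)$. By Eq. (18) and Lemma 3, it is ignited a bounded time later, with $h\asymp\epsilon H$. From then on, Eq. (16) gives

$$\frac{d}{dt}\frac hH=\beta\frac wH+O(\epsilon+h)\frac hH .$$

We have $0\le w/H\le C\epsilon$, $H\le\epsilon^{-\eta}$ and $T'=O(L)$. While $h\le\sqrt\epsilon$, the integral of $\epsilon+h$ is $o(1)$, so

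$$c\,\epsilon H\le h\le CL\,\epsilon H. \tag{19}$$

This bound keeps $h$ below $\sqrt\epsilon$ and the total rate below $\sqrt\epsilon H$. It therefore holds up to $T'$, where it gives $[h]=1-\eta+o(1)$. These modules have emitted $o(1)$ spikes and qualify as the new group 0.

*Firing rate.* The stage just described repeats forever. From the second stage on, group 0 starts with $[h]=1-\eta+o(1)$, so each stage lasts $(1+o(1))L/\lambda$. In $n$ stages, each module emits $S+o(1)$ spikes. The solution is therefore self-sustained and satisfies Eq. (6).

*Response.* Measure time from the moment at which a given module reaches $h=\rho$. Its next such moment is at $(n+o(1))L/\lambda$. It is quiet, with $d\asymp e^{-\mu t}$, from $T_0$ until the time $t_0$ defined above.

After ignition it grows at rate $\lambda$, up to a factor $O(L)$ by Eq. (19). It thus needs a further time $\mu t_0/\lambda+o(L)$ to reach $\rho$. Adding the two times gives $\mu t_0=(\xi_0+o(1))L$.

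Apply a stimulus $\zeta=\epsilon^\xi$. There are three cases.

- If the module is quiet with $d>\zeta$, it stays below rest and does not respond.
- If it is quiet with $d<c\zeta$, for a small enough $c$, it becomes ignited, because $(1,0,0)$ lies inside the cone.
- If it is already ignited with $h<1/L$, it stays ignited, because the cone is convex.

In the last two cases it responds, by Lemma 2. The three cases cover all but $o(L)$ of each cycle. The first lasts $\min(\xi,\xi_0)L/\mu+o(L)$. Dividing by the cycle length gives Eq. (7). ∎
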